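\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poiss}{\mathrm{Poisson}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pexc}{p_{\mathrm{exc}}}
\newcommand{\pdef}{p_{\mathrm{def}}}

\title{Systematic errors as random variables in the regression of Poisson data:\\
finite-sample validity for log-concave calibration errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration constant has one true value, yet its uncertainty is routinely
handled by drawing the model at random around the measured value. This paper
gives a finite-sample justification of that practice for independent Poisson
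counts, when the calibration errors have a known log-concave distribution with
arbitrary correlations. For any fixed linear combination of the Poisson means,
or of their logarithms, the randomization is exact to within one count: an
exactly uniform variable lies between the tail probabilities obtained by
changing at most one count in the whole data set. It follows that
Cousins--Highland upper limits have guaranteed coverage when the expected count
is log-concave in the nuisance parameters, and that the corresponding discovery
$p$-values are valid when it is convex. For a single multiplicative error whose
logarithm has a positive $C^2$ density, the upper limits always cover if and
only if that density is log-concave. The theorem also yields finite-sample
confidence intervals for linear and log-linear regression, and a conservative
chi-squared test of fit for non-linear models when the errors are independent
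between groups of bins.
\end{abstract}

\noindent\textit{Keywords:} Astrostatistics; Regression; Poisson distribution;
Parametric hypothesis tests; Measurement error model

\section{Introduction: fixed systematic errors and random models}

The effective area of a detector, or the background under a spectral line, has
a single true value. What is random is the calibration measurement of that
value. Many analyses reverse these roles. They hold the measured value fixed,
draw the true one around it, and propagate the draws to the quantity of
interest. This is the method of Cousins \& Highland (1992) for Poisson upper
limits, a form of the prior-predictive test of Box (1980), and it is also the
Monte Carlo method of metrology (JCGM 2008). The results are often read as
confidence levels and $p$-values, although the randomization does not describe
a repetition of the experiment.

Bonamente, Chen \& Zimmerman (2024, hereafter BCZ) based a method of Poisson
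regression on a similar reversal, in which the fitted mean of each bin becomes
a random variable $M_i$. Their moments and simulations refer to counts with
fixed means, compared with a random model. Their interpretation refers to
counts distributed as $\Poiss(M_i)$. The analysis, which is continued in
Bonamente, Zimmerman \& Chen (2025), assumes small systematic errors and many
independent bins. It raises a basic question: when is a probability computed
from the compound distribution a true error rate for counts with fixed means?
BCZ also identify correlation between bins as a matter that their model does
not address.

The evidence on this question has been mostly numerical, even for one bin.
Cousins--Highland limits appear to be conservative (e.g., Tegenfeldt \& Conrad
2005), while the same recipe can overstate high significances (Cranmer 2005).
Cousins, Linnemann \& Tucker (2008) review these findings. They show that the
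recipe coincides with an exact binomial test when the calibration is itself a
Poisson count, and they note the lack of a guarantee for hybrid methods in
general.

This paper answers the question for calibration errors with a known log-concave
distribution. Theorem~\ref{th:main} shows that the randomization of a fixed
linear or log-linear contrast is exact to within one count. The correction is
one count in total, whatever the number of bins, the signs of the weights, and
the size and correlation of the errors. Theorem~\ref{th:CH} deduces the validity
of the Cousins--Highland method under convexity conditions on the model.
Theorem~\ref{th:converse} shows that, for upper limits, neither the condition on
the model nor the one on the errors can be dropped.

The closest mathematical result is the proof by Vlassis \& Thomas (2026) of the
conjecture of Gaffke (2005) on means of non-negative variables; see also Ming
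et al.\ (2026). The validity statement of Theorem~\ref{th:main} on the linear
scale, with no calibration error or a normal one, can be viewed as a limit of
their theorem. The idea of exploiting the log-concavity of sums of exponential
variables is also taken from their work. What appears to be new here is the
treatment of general log-concave errors, the logarithmic scale that
multiplicative errors require, the converse, and the proof by a Markov process.
Combining the gamma distributions of Garwood (1936) by simulation is an instance
of melding (Fay, Proschan \& Brittain 2015). The device of a single extra count
is due to Fay \& Feuer (1997), whose moment-matched interval is now known to
under-cover in some cases (arXiv:2612.07978). For normal samples, Taraldsen
(2026) has proved the validity of the related Behrens--Fisher solution.

The data model is given in Sec.~\ref{sec:model} and the three theorems in
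Sec.~\ref{sec:results}. They are applied to regression and goodness of fit in
Sec.~\ref{sec:methods} and discussed in Sec.~\ref{sec:conclusions}. The longer
proofs are in the appendices.

\section{The Poisson regression with calibration errors}
\label{sec:model}

\subsection{The data model}

The data are $N$ independent counts and an independent calibration,
\begin{equation}
 y_i\sim\Poiss(\lambda_i),\qquad \lambda_i=\mu_i(\eta),\qquad
 \hat\eta=\eta+\eps .
 \label{eq:model}
\end{equation}
The nuisance parameter $\eta\in\R^d$ is fixed and unknown. The functions
$\mu_i:\R^d\to[0,\infty)$ are specified by the hypothesis under test. The
distribution of $\eps$ is known and does not depend on $\eta$. This excludes the
practice of estimating the width of a normal error from the calibration
measurement itself.

Except in Theorem~\ref{th:converse}, $\eps$ is \emph{log-concave}: on the affine
hull of its support it has a density with a concave logarithm. Point masses and
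all multivariate normal distributions qualify. A multiplicative error is
described by taking $\eta$ to be a logarithm. Lognormal, gamma and inverse-gamma
factors then have log-concave $\eps$.

A $p$-value is called \emph{valid} if $P(p\le\alpha)\le\alpha$ for every
$\alpha\in(0,1)$. The probability $P$ always refers to repetitions of both the
counts and the calibration, at fixed $\eta$.

\subsection{The randomized model}

Let $\eps'$ be a simulated independent copy of $\eps$. The randomized model is
\begin{equation}
 M_i=\mu_i(\hat\eta-\eps').
 \label{eq:Mi}
\end{equation}
We write $P'$ for probability over simulated variables, with the data held
fixed. For example, suppose that the calibrated mean is
$\hat\mu_i=\lambda_i/G_i$, with $G_i$ a gamma variable of mean one. Then
$M_i=\hat\mu_iG_i'$ is a gamma variable of mean $\hat\mu_i$, as in BCZ.

For one bin, draw $y^*\sim\Poiss(M)$. The Cousins--Highland $p$-values for an
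excess and for a deficit of counts are
\begin{equation}
 \pexc=P'(y^*\ge y)=P'(\Gamma_y\le M),\qquad
 \pdef=P'(y^*\le y)=P'(\Gamma_{y+1}\ge M).
 \label{eq:CH}
\end{equation}
Here $\Gamma_n$ is a gamma variable of shape $n$ and unit rate, and
$\Gamma_0=0$. The upper limit on a signal is the supremum of the signal values
for which $\pdef>\alpha$. Its coverage is at least $1-\alpha$ whenever $\pdef$
is valid.

\section{The distribution of randomized statistics}
\label{sec:results}

\subsection{Randomization of a contrast}

Fix real weights $c_i$, and omit the bins with $c_i=0$. Give each bin either the
\emph{linear} scale $\ell_i(\lambda)=\lambda$ or the \emph{logarithmic} scale
$\ell_i(\lambda)=\ln\lambda$. Suppose that the hypothesis and the calibration
together predict the contrast $\sum_ic_i\ell_i(\lambda_i)$ with an error $\xi$,
so that the predicted value is
\begin{equation}
 X=\sum_{i=1}^Nc_i\,\ell_i(\lambda_i)+\xi .
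 \label{eq:X}
\end{equation}
In the applications $\xi$ is a linear function of $\eps$. The randomized
counterpart of $X$ is
\begin{equation}
 Y^{(0)}=\sum_{i=1}^Nc_i\,\ell_i(\Lambda_i)+\xi',\qquad
 \Lambda_i\sim
 \begin{cases}\Gamma_{y_i}&\text{in linear bins},\\
 \Gamma_{y_i+1}&\text{in logarithmic bins},\end{cases}
 \label{eq:Y}
\end{equation}
where $\xi'$ is a copy of $\xi$ and all simulated variables are independent.

For $j=1,\dots,N$, let $Y^{(j)}$ be the same variable with the shape of
$\Lambda_j$ alone switched to the other of the values $y_j$ and $y_j+1$. This
adds one count to a linear bin, or removes one from a logarithmic bin, with the
convention $\ln0=-\infty$. Define
\begin{equation}
 p^+=\max_{0\le j\le N}P'(Y^{(j)}\le X),\qquad
 p^-=\max_{0\le j\le N}P'(Y^{(j)}\ge X).
 \label{eq:ppm}
\end{equation}
Finally, let $s$ be the standard deviation of $Y^{(0)}$ under $P'$. Let $w$ be
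the largest effect of one count, that is, the maximum of $|c_j|$ over linear
bins and of $|c_j|/y_j$ over logarithmic bins.

\subsection{Exactness to within one count}

\begin{theorem}\label{th:main}
Let $y_i\sim\Poiss(\lambda_i)$ be independent, with $\lambda_i>0$ in the
logarithmic bins. Let $\xi$ be log-concave and independent of the counts, and
let the weights be non-random. On an enlarged probability space there is a
variable $U$, exactly uniform on $(0,1)$, such that
\begin{equation}
 1-p^-\le U\le p^+\qquad\text{almost surely.}
 \label{eq:sandwich}
\end{equation}
In particular, $p^+$ and $p^-$ are valid. Moreover, whenever $s>0$,
\begin{equation}
 \bigl|P'(Y^{(0)}\le X)-U\bigr|\le w/s .
 \label{eq:gap}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The variable $U$ is constructed from
the unknown means, so it is not a statistic. Its two bounds can be computed from
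the data, and \eqref{eq:gap} shows how little they give away. With weights of
equal size and about $\mu\ge1$ counts in every bin, $w/s$ is at most of order
$(N\mu)^{-1/2}$ on either scale. An empty logarithmic bin makes one of $p^\pm$
equal to one, so that scale is mainly useful when all bins contain counts. The
linear scale has no such restriction.

\subsection{Non-linear dependence on the nuisance parameters}

For positive weights, the natural extensions of \eqref{eq:CH} to $N$ bins are
\begin{equation}
 \pexc=P'\Bigl(\sum_ic_i\Gamma_{y_i}\le\sum_ic_iM_i\Bigr),\qquad
 \pdef=P'\Bigl(\sum_ic_i\ln\Gamma_{y_i+1}\ge\sum_ic_i\ln M_i\Bigr),
\end{equation}
with independent gamma variables. They need no further correction.

\begin{theorem}\label{th:CH}
In the model \eqref{eq:model}, let $\eps$ be log-concave and let $c_i>0$ be
fixed.
\begin{enumerate}
\item[(a)] If $\sum_ic_i\mu_i$ is convex on $\R^d$, then $\pexc$ is valid.
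\item[(b)] If $\sum_ic_i\ln\mu_i$ is concave on $\R^d$, with the value $-\infty$
allowed, and is finite near the true $\eta$, then $\pdef$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $g$ be a subgradient of $\sum_ic_i\mu_i$ at the true $\eta$. Apply
Theorem~\ref{th:main} on the linear scale with the log-concave variable
$\xi=g^T\eps$. Adding a count increases $Y^{(0)}$ stochastically, so
$p^+=P'(Y^{(0)}\le X)$. By convexity,
\[
 \sum_ic_iM_i\ \ge\ \sum_ic_i\lambda_i+g^T(\eps-\eps')=X-\xi'.
\]
Hence $\pexc\ge p^+$, which is valid.

(b) Let $g$ be a supergradient of $\sum_ic_i\ln\mu_i$ at $\eta$, and use the
logarithmic scale with $\xi=g^T\eps$. Removing a count decreases $Y^{(0)}$
stochastically, so $p^-=P'(Y^{(0)}\ge X)$. Concavity gives
$\sum_ic_i\ln M_i\le X-\xi'$, and hence $\pdef\ge p^-$.
\end{proof}

Part (a) applies to any background that is a sum of products of lognormal
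factors, with any joint normal distribution of their logarithms. It holds at
every significance level, including $5\sigma$. Part (b) applies to a signal
multiplied by such factors, or by independent gamma factors.

Both parts apply to $\mu=\max(0,S\eta_1+\eta_2)$ when the true mean is positive.
Here $S$ is the signal, and the efficiency $\eta_1$ and background $\eta_2$ are
measured with jointly normal errors. Negative simulated means are set to zero
in this model. Discarding them instead changes each $p$-value by at most the
discarded probability.

\subsection{The choice of distribution for $M_i$}

In the approximation of BCZ the shape of the distribution of $M_i$ has little
effect. For a guarantee of coverage it is decisive.

\begin{theorem}\label{th:converse}
Consider one bin with $\mu(\eta)=Tg(\eta)$, where $\eta\in\R$ and $g$ is a
positive $C^2$ function with $g'>0$. Let $\eps$ have a positive $C^2$ density
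$h$. Fix $\eta$ and $\alpha\in(0,1)$, and define $q$ by $P(\eps>q)=\alpha$.
Suppose that either
\begin{enumerate}
\item[(a)] $(\ln g)''(\eta)>0$, or
\item[(b)] $g=\exp$ and $(\ln h)''(q)>0$.
\end{enumerate}
Then $P(\pdef\le\alpha)>\alpha$ for all sufficiently large $T$.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Every real $q$ corresponds to some
$\alpha$, so case (b) and Theorem~\ref{th:CH}(b) give a characterization.

\begin{corollary}
Let $y\sim\Poiss(Te^\eta)$, and let $\eps$ have a positive $C^2$ density. The
Cousins--Highland upper limits on $T$ have at least their nominal coverage, for
every $T>0$ and every level, if and only if that density is log-concave.
\end{corollary}

Thus Student errors on the logarithm of the efficiency lead to under-coverage at
small $\alpha$. By case (a), so does the common model with a lognormal
efficiency and a known background, $\mu=T(b+e^\eta)$ with $b>0$, at every level.
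The theorem determines the sign of the error for large $T$. The error itself
tends to zero as $T\to\infty$.

\section{Methods of hypothesis testing}
\label{sec:methods}

In this section all bins have the same scale $\ell$, and
\begin{equation}
 \ell(\lambda_i)=m_i(\theta)+\eta_i,\qquad \hat\eta=\eta+\eps\in\R^N,
 \label{eq:reg}
\end{equation}
with unknown parameters $\theta$ and log-concave $\eps$. On the linear scale
$\eta_i$ is a background. On the logarithmic scale it is the logarithm of an
effective area.

\subsection{Regression coefficients and nested components}

Let $m(\theta)=Z\theta$ for a design matrix $Z$. Every estimable linear function
of $\theta$ has the form $\beta=c^TZ\theta$. An example is the depth of a line
of known profile on a power-law continuum, with $c$ the weights of a
least-squares fit on the logarithmic scale. The randomized estimate is
\begin{equation}
 \beta^{(0)}=\sum_ic_i\bigl[\ell(\Lambda_i)-(\hat\eta_i-\eps_i')\bigr],
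\end{equation}
and $\beta^{(j)}$ is its version with one count changed in bin $j$.

\begin{corollary}\label{cor:reg}
In the model \eqref{eq:reg} with $m(\theta)=Z\theta$, let $c$ be fixed. The
closed interval from the smallest $\alpha/2$-quantile to the largest
$(1-\alpha/2)$-quantile of $\beta^{(0)},\dots,\beta^{(N)}$ contains $\beta$ with
probability at least $1-\alpha$. This holds for all $N$, $\theta$ and $\eta$,
and for any correlation among the components of $\eps$.
\end{corollary}

\begin{proof}
The variable $X=\beta+c^T\hat\eta$ has the form \eqref{eq:X} with
$\xi=c^T\eps$, and $Y^{(j)}-X=\beta^{(j)}-\beta$. If $\beta$ is below the
interval then $p^+\le\alpha/2$. If it is above, then $p^-\le\alpha/2$.
\end{proof}

A nested one-parameter component is therefore significant at level $\alpha$ when
its interval excludes zero. The uncertainty in the other parameters is already
accounted for.

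\subsection{A goodness-of-fit statistic}

Now let $m_i(\theta)$ be arbitrary functions. Divide the bins into fixed groups
$I_1,\dots,I_K$ whose error vectors are mutually independent. Any correlation
within a group is allowed. Choose fixed weights in each group, and compute
$p_k^\pm(\theta)$ from \eqref{eq:ppm} with
\[
 X=\sum_{i\in I_k}c_i\,[m_i(\theta)+\hat\eta_i],\qquad
 \xi=\sum_{i\in I_k}c_i\eps_i .
\]
With $\Phi$ the standard normal distribution function, define
\begin{equation}
 r_k(\theta)=-\Phi^{-1}\bigl(\min\{p_k^+(\theta),\,p_k^-(\theta),\,\tfrac12\}\bigr),
 \qquad Q_{\min}=\inf_\theta\sum_{k=1}^Kr_k(\theta)^2 .
\end{equation}
The $r_k$ are conservative analogues of the absolute quantile residuals of Dunn
\& Smyth (1996).

\begin{corollary}\label{cor:gof}
If \eqref{eq:reg} holds for some $\theta$, with log-concave errors that are
independent between groups, then $P(Q_{\min}\ge t)\le P(\chi^2(K)\ge t)$ for all
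$t$.
\end{corollary}

\begin{proof}
At the true $\theta$ the $r_k$ are independent. By Theorem~\ref{th:main},
$P(r_k\ge z)\le2\Phi(-z)$ for $z>0$, so each $r_k^2$ is stochastically smaller
than $\chi^2(1)$. Taking the infimum can only reduce their sum.
\end{proof}

With one bin per group on the logarithmic scale, $p_k^\pm$ are the two tail
probabilities of $\Poiss(M_k)$ at the observed count. They are then also valid,
by definition, if the counts really are independent draws from $\Poiss(M_k)$.
The same test is thus valid under both descriptions of systematic errors in the
Introduction.

Normal errors with a covariance $\Sigma$ that links all bins can be treated on
the logarithmic scale by splitting the data (Rasines \& Young 2023; Neufeld et
al.\ 2024). Assign each photon to one of two halves with a fair coin. Give the
halves the calibrations $\hat\eta-\ln2\pm\zeta$, with a simulated
$\zeta\sim N(0,\Sigma)$. The halves are independent, and each satisfies
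\eqref{eq:reg} with error covariance $2\Sigma$. For a log-linear model, the
residuals of the first half may be used to choose any $c$ with $c^TZ=0$. Testing
$\beta=0$ on the second half is then a valid test of fit, by
Corollary~\ref{cor:reg}.

\subsection{Limiting cases and an example}

With one bin and no calibration error, Corollary~\ref{cor:reg} gives the
interval of Garwood (1936). With two logarithmic bins, $c=(1,-1)$ and no
calibration error, it gives the exact binomial interval for a ratio of Poisson
means.

At large counts it reproduces the addition of errors in quadrature. Take the
logarithmic scale, fixed $N$, means proportional to $T\to\infty$, and
$\eps\sim N(0,\Sigma)$ with $\Sigma$ proportional to $1/T$. Then $w=O_P(1/T)$,
and the central limit theorem for $\ln\Gamma_n$ gives the endpoints
\[
 c^T(\ln y-\hat\eta)\pm\Phi^{-1}(1-\alpha/2)
 \sqrt{c^T\bigl(\mathrm{diag}(1/\lambda_i)+\Sigma\bigr)c}\;+\;o_P(T^{-1/2}).
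\]

The spectra of 1ES~1553+113 analysed by BCZ have $N=1526$ bins, at least 114
counts in each, and a mean $\bar y<757$. For weights $c_i=\pm1$ on the
logarithmic scale, $w\le1/114$ and
$s^2\ge\sum_i1/(y_i+1)\ge N/(\bar y+1)>2$. The bound \eqref{eq:gap} is therefore
below $0.007$, for every log-concave distribution of the calibration errors.

\section{Discussion and conclusions}
\label{sec:conclusions}

Attaching a systematic error to the model as a random variable has an exact
frequentist meaning. For known log-concave errors and fixed contrasts, it
calibrates the Poisson and systematic uncertainties jointly, up to one count.
The errors need not be small or independent, and no asymptotic limit is used.
This proves the observed conservatism of the Cousins--Highland method for the
models of Theorem~\ref{th:CH}. Theorem~\ref{th:converse} shows that the
conservatism is not universal.

Three limitations remain. The whole distribution of the calibration error must
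be known, so the results do not cover a systematic variance estimated from the
same fit. The theorems concern contrasts and statistics built from them, and
they do not give the distribution of the Cash statistic itself. Finally,
Corollary~\ref{cor:gof} subtracts no degrees of freedom for fitted parameters
and gives up one count per group, which costs power when the groups contain few
counts.

\appendix

\section{Reference distributions and other formulas}
\label{app:ref}

Linear images and sums of independent log-concave variables are log-concave
(Pr\'ekopa 1973). A real log-concave variable with standard deviation $s>0$ has
density at most $1/s$ (Lov\'asz \& Vempala 2007, Lemma~5.5).

The symbol $\omega$, with or without indices, denotes independent standard
exponential variables. For $n\ge0$ and $n\ge1$ respectively,
\begin{equation}
 \Gamma_{n+1}\overset{d}{=}\Gamma_n+\omega,\qquad
 \ln\Gamma_n\overset{d}{=}\ln\Gamma_{n+1}-\omega/n .
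 \label{eq:gamma}
\end{equation}
Also $\Var(\ln\Gamma_n)=\sum_{r\ge n}r^{-2}>1/n$. The $n$th smallest of $L$
independent uniform variables is distributed as
$\exp(-\sum_{r=n}^L\omega_r/r)$. Hence, for fixed $n\ge1$,
\begin{equation}
 \ln L-\sum_{r=n}^L\omega_r/r\ \overset{d}{\longrightarrow}\ \ln\Gamma_n
 \qquad(L\to\infty).
 \label{eq:renyi}
\end{equation}

Let $G$ be the distribution function of a continuous variable $Y$, and let $G_a$
be that of $Y+a\omega$, with $a\ne0$ of either sign. Differentiating the
convolution gives
\begin{equation}
 G-G_a=a\,G_a' .
 \label{eq:exp}
\end{equation}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsection{A statement for birth processes}

Both scales are limits of one model. Let $B_1,\dots,B_N$ be independent
pure-birth processes started at zero, where $B_i$ stays in state $r$ for an
exponential time of mean $v_i(r)$. Fix times $\tau_i\ge0$ and weights
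$a_i\ne0$, and put $w_i(r)=a_iv_i(r)$. Assume that
\begin{enumerate}
\item[(i)] all $v_i(r)$ lie in a compact subset of $(0,\infty)$;
\item[(ii)] $\xi$ is independent of the $B_i$ and has a smooth, positive,
log-concave density $h$, with $|h^{(r)}|\le C_rh$ for every $r\ge1$.
\end{enumerate}
The data are $\nu=(B_i(\tau_i))_{i\le N}$ and $X=\sum_ia_i\tau_i+\xi$. For a
vector $n$ of non-negative integers, let $F(x,n)$ and $f(x,n)$ be the
distribution function and the density of
\[
 Y_n=\xi'+\sum_{i=1}^N\sum_{r<n_i}w_i(r)\,\omega_{ir}.
\]
Each $f(\cdot,n)$ is a convolution of $h$ with exponential densities. It is
therefore log-concave and bounded by $\sup h$, and $|\partial_x^rf|\le C_rf$.
Write $e_1,\dots,e_N$ for the unit vectors, and $e_0=0$.

\begin{proposition}\label{prop}
Under (i) and (ii) there is a uniform variable $U$, on an enlarged probability
space, with
\[
 \min_{0\le j\le N}F(X,\nu+e_j)\le U\le\max_{0\le j\le N}F(X,\nu+e_j).
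\]
\end{proposition}

The proof lets the data accumulate over a time $t\in[0,1]$. Alongside them runs
a label $J_t\in\{0,\dots,N\}$, which indicates the bin whose count is to be
changed. Log-concavity makes the jump rates of the label non-negative.

\subsection{The jump rates}

For functions of $(x,n)$, let $S_j$ be the shift $n\mapsto n+e_j$, so that $S_0$
is the identity. With $w_i=w_i(n_i)$, define
\[
 D_0=\partial_x,\qquad D_i=w_i^{-1}(1-S_i)\quad(i\ge1).
\]
For $i\ne j$, $D_i$ commutes with $D_j$ and $S_j$, because $w_i$ depends on
$n_i$ alone. For every $j\ge0$,
\begin{equation}
 D_j(uv)=(D_ju)\,v+(S_ju)\,D_jv .
 \label{eq:product}
\end{equation}
Put $f_i=S_if$, $f_{ij}=S_iS_jf$ and $R_i=f/f_i$. In particular $f_0=f$ and
$R_0=1$. Equation~\eqref{eq:exp} and its derivative give
\begin{equation}
 D_jF=f_j\quad(j\ge0),\qquad R_i=1+w_i\,\partial_x\ln f_i\quad(i\ge1).
 \label{eq:R}
\end{equation}
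By (i) and (ii), $R_i$ and all its $x$-derivatives are bounded, uniformly in
$n$.

For $i\ge1$, $j\ge0$ and $j\ne i$ we have
\begin{equation}
 D_jR_i=w_i\,\frac{f_{ij}}{f_i}\,\partial_x^2\ln f_{ij}.
 \label{eq:DR}
\end{equation}
For $j=0$ this is the derivative of \eqref{eq:R}. For $j\ge1$, \eqref{eq:R}
gives $D_jR_i=(w_i/w_j)\,\partial_x\ln(f_i/f_{ij})$, and one substitutes
$f_i/f_{ij}=1+w_j\,\partial_x\ln f_{ij}$.

Let $\sigma_i=a_i\tau_i$ and $\sigma=\sum_i\sigma_i$. For the same $i$ and $j$,
define
\begin{equation}
 \kappa_{ji}=-\sigma_i\frac{f_i}{f_j}D_jR_i
 =-\sigma_iw_i\,\frac{f_{ij}}{f_j}\,\partial_x^2\ln f_{ij}
 =\sigma_i\,\partial_x\ln\frac{f_{ij}}{f_j}.
 \label{eq:kappa}
\end{equation}
The last equality uses $f_j/f_{ij}=1+w_i\,\partial_x\ln f_{ij}$. Since
$\sigma_iw_i=a_i^2\tau_iv_i\ge0$ and $f_{ij}$ is log-concave, the middle
expression shows that $\kappa_{ji}\ge0$. The last one shows that
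$\kappa_{ji}\le2C_1|\sigma_i|$.

\subsection{An identity between two generators}

Consider
\[
 \mathcal L=\sum_{i=1}^N\sigma_i(D_0-D_i),\qquad
 \mathcal M=\sum_{i=1}^N\sigma_i(D_0-R_iD_i).
\]
Under $\mathcal L$, the coordinate $x$ moves at speed $\sigma$, and $n_i$
increases by one at rate $\sigma_i/w_i=\tau_i/v_i$. Thus $\mathcal L$ generates
\[
 (x_t,n_t)=\bigl(\xi+\sigma t,\ (B_i(\tau_it))_{i\le N}\bigr),
\]
whose value at $t=1$ is the data $(X,\nu)$. The operator $\mathcal M$ generates
an auxiliary process with the same speed, and with the rates multiplied by
$R_i>0$.

Let $V(x,n)$ be smooth in $x$, and put $b_j=D_jV/f_j$ for $j=0,\dots,N$. We
claim that
\begin{equation}
 \frac{D_j\mathcal MV}{f_j}=\mathcal Lb_j+\sum_{i\ge1,\ i\ne j}\kappa_{ji}(b_i-b_j).
 \label{eq:intertwine}
\end{equation}
To prove it, we first show that for all $i,j\ge0$
\begin{equation}
 D_j(fb_i)=f_jD_ib_j+b_jD_jf+f_i(D_jR_i)(b_i-b_j).
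 \label{eq:key}
\end{equation}
For $i=j$ this is \eqref{eq:product}. For $i\ne j$, write $fb_i=R_iD_iV$. Using
\eqref{eq:product} twice, together with $D_jD_iV=D_i(f_jb_j)$, we obtain
\begin{align*}
 D_j(fb_i)&=f_i(D_jR_i)\,b_i+\frac{f_j}{f_{ij}}D_i(f_jb_j)\\
 &=f_i(D_jR_i)\,b_i+\frac{f_j}{f_{ij}}(D_if_j)\,b_j+f_jD_ib_j .
\end{align*}
For $V=F$ every $b_j$ equals one, by \eqref{eq:R}, and this formula becomes
\[
 \frac{f_j}{f_{ij}}D_if_j=D_jf-f_iD_jR_i .
\]
Substitution proves \eqref{eq:key}.

Now $\mathcal MV=\sum_{i\ge1}\sigma_i(fb_0-fb_i)$. Apply $D_j$, and use
\eqref{eq:key} with $D_jR_0=0$. The terms $b_jD_jf$ cancel, which leaves
\[
 D_j\mathcal MV=\sum_{i\ge1}\sigma_i
 \bigl[f_j(D_0-D_i)b_j-f_i(D_jR_i)(b_i-b_j)\bigr].
\]
This is \eqref{eq:intertwine}.

\subsection{Construction of the uniform variable}

Given the path $(x_t,n_t)$, let the label start at $J_0=0$ and jump from $j$ to
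$i\ge1$ at rate $\kappa_{ji}(x_t,n_t)$. Given both processes, draw $U$ uniformly
from the segment between $F(X,\nu)$ and $F(X,\nu+e_{J_1})$. The segment is a
single point if $J_1=0$. The bounds in Proposition~\ref{prop} hold by
construction, and it remains to show that $U$ is uniform.

Let $\psi$ be a polynomial. Let $V(t,x,n)$ be the expectation of $\psi(F)$ at
time one, for the $\mathcal M$-process started from $(x,n)$ at time $t$. Then
\[
 \partial_tV+\mathcal MV=0,\qquad V(1,\cdot)=\psi(F).
\]
In the coordinate $x-\sigma t$, this is a linear ordinary differential equation
in the space of bounded functions of $n$. Its coefficients and terminal value
have bounded derivatives of all orders. Hence $V$ is smooth in $(t,x)$, with
derivatives bounded uniformly in $n$. By \eqref{eq:intertwine}, the functions
$b_j=D_jV/f_j$ satisfy
\[
 \partial_tb_j+\mathcal Lb_j+\sum_{i\ge1,\ i\ne j}\kappa_{ji}(b_i-b_j)=0 .
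\]
This is the backward equation of $(x_t,n_t,J_t)$. Conditionally on $\xi$, the
process $b_{J_t}(t,x_t,n_t)$ is therefore a local martingale.

It is in fact a martingale. If $A\ge1$ bounds all the $R_i$, then
$f_j(x,n)\ge A^{-|n|-1}h(x)$, where $|n|=\sum_in_i$. As $D_jV$ is bounded, the
process is bounded by $C(\xi)A^{|\nu|}$. This is integrable given $\xi$, because
by (i) $|\nu|$ is stochastically smaller than a Poisson variable.

At $t=1$ we have
\[
 b_0=\psi'(F),\qquad b_j=\frac{\psi(F)-\psi(S_jF)}{F-S_jF}\quad(j\ge1).
\]
Thus $b_{J_1}(1,X,\nu)$ is the conditional mean of $\psi'(U)$, and the
martingale property gives $\E[\psi'(U)\mid\xi]=b_0(0,\xi,0)$. Since
$f(x,0)=h(x)$,
\[
 \E\,\psi'(U)=\int_\R b_0(0,x,0)\,h(x)\,dx=\int_\R\partial_xV(0,x,0)\,dx
 =\psi(1)-\psi(0).
\]
For the last step, note that $F(x,n)$ tends to one as $x\to\infty$ and to zero
as $x\to-\infty$, for each $n$. The number of jumps of the $\mathcal M$-process
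is dominated by a Poisson variable whose mean does not depend on $x$. Hence
$V(0,x,0)$ has the limits $\psi(1)$ and $\psi(0)$.

The variable $U\in[0,1]$ thus has the moments of the uniform distribution. This
proves Proposition~\ref{prop}.\qed

\subsection{Passage to Poisson data}

For a large integer $L$, apply Proposition~\ref{prop} with the following
choices.

\emph{The error.} Add to $\xi$ an independent logistic variable of scale $1/L$.
The logistic density is log-concave, and each of its derivatives is bounded by a
multiple of the density. The sum therefore satisfies (ii).

\emph{Linear bins.} Take $v_i\equiv1$, $\tau_i=\lambda_i$, $a_i=c_i$ and
$y_i=\nu_i$. Then $y_i\sim\Poiss(\lambda_i)$. The bin contributes
$c_i\lambda_i$ to $X$ and $c_i\Gamma_{n_i}$ to $Y_n$.

\emph{Logarithmic bins.} Take $v_i(r)=1/(L-r)$ for $r<L$ and $v_i(r)=L^2$ for
$r\ge L$. Set $\tau_i=\ln(L/\lambda_i)$, $a_i=-c_i$ and $y_i=L-\nu_i$. Up to
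state $L$, the process counts the deaths among $L$ particles with standard
exponential lifetimes. Hence $\max(y_i,0)$ is binomial with parameters $L$ and
$\lambda_i/L$, and $P(y_i<0)\le\tau_i/L^2$. So $y_i$ converges in distribution
to $\Poiss(\lambda_i)$.

For each logarithmic bin, add the constant $c_i\ln L$ to $X$ and to every $Y_n$.
This does not affect the comparison between them. The bin then contributes
$c_i\ln\lambda_i$ to $X$. By \eqref{eq:renyi}, its contribution to $Y_n$ in the
state $n_i=L-y$ converges in distribution to $c_i\ln\Gamma_{y+1}$, for each
$y\ge0$. For $y=-1$ it converges to $c_i\cdot(-\infty)$, because of the
additional term $-c_iL^2\omega$.

As $L\to\infty$, the data $(y,X)$ therefore converge in distribution to those of
Theorem~\ref{th:main}. For each fixed $y$, the variables $Y_{\nu+e_j}$ converge
in distribution to $Y^{(j)}$ on $[-\infty,\infty]$. The triples $(U,y,X)$ are
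tight. Take a convergent subsequence and, by the Skorokhod representation,
realize its convergence almost surely. The limit of $U$ is uniform, and the
integer vectors $y$ are eventually constant. The portmanteau theorem for closed
sets shows that the upper limits of
\[
 \max_jP'(Y_{\nu+e_j}\le X)\qquad\text{and}\qquad\max_jP'(Y_{\nu+e_j}\ge X)
\]
are at most $p^+$ and $p^-$. The limiting triple thus satisfies
\eqref{eq:sandwich}. Drawing $U$ from its conditional distribution given $(y,X)$
places it on an enlargement of the original space.

Finally, suppose that $s>0$ and $w<\infty$. By \eqref{eq:gamma}, each $Y^{(j)}$
is distributed as $Y^{(0)}+a\omega$ for some $|a|\le w$. The density of
$Y^{(0)}$ is log-concave, and so is at most $1/s$. The distribution functions of
$Y^{(j)}$ and $Y^{(0)}$ are then continuous and differ by at most $w/s$. With
\eqref{eq:sandwich}, this gives \eqref{eq:gap}.\qed

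\section{Proof of Theorem~\ref{th:converse}}
\label{app:converse}

\subsection{Definitions}

Let $\pi_n(t)$ and $\Pi_n(t)$ be the probabilities that a $\Poiss(Tg(t))$
variable equals $n$, and is at most $n$. Put $\gamma=g'/g$ and
$\bar H(x)=P(\eps>x)$. Then $\Pi_{n-1}'=-n\gamma\pi_n$, and
$\pdef=p(y,\hat\eta)$ with
\[
 p(n,x)=\int_\R\Pi_n(t)\,h(x-t)\,dt .
\]
This function is continuous and strictly decreasing in $x$, and strictly
increasing in $n$.

Choose $\delta>0$ and $W=[\eta-\delta,\eta+\delta]$ so that $\gamma'>0$ on $W$
in case (a), and $(\ln h)''>0$ on $[q-2\delta,q+2\delta]$ in case (b). Let
$n_\pm=\lfloor Tg(\eta\pm\delta/2)\rfloor$. All estimates below are for large
$T$ and are uniform in $n_-\le n\le n_+$. The letter $c$ denotes positive
constants, and a term is \emph{negligible} if it is $O(e^{-cT})$.

Define $t_n$ by $Tg(t_n)=n$. By the Poisson tail bounds, $\Pi_n(t)$ approaches
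the indicator of $t<t_n$, uniformly outside any fixed distance from $t_n$. Hence
$p(n,x)-\bar H(x-t_n)\to0$ uniformly in $x$. The equation $p(n,q_n)=\alpha$
therefore has a unique solution, and $q_n=t_n+q+o(1)$. The spacings
$d_n=q_n-q_{n-1}$ are positive and tend to zero. Up to a negligible term,
\begin{equation}
 P(\pdef\le\alpha)=\sum_{n_-<n\le n_+}\pi_n(\eta)\,\bar H(q_n-\eta).
 \label{eq:size}
\end{equation}

\subsection{A formula for the error in coverage}

Put $\Delta_n(t)=\int_{q_{n-1}}^{q_n}h(x-t)\,dx$, and define
\begin{align*}
 u_n(t)&=\pi_n(t)h(q_n-t)+\Pi_{n-1}'(t)\Delta_n(t)
 =\pi_n(t)h(q_n-t)\,[1-\rho_n(t)],\\
 \rho_n(t)&=\frac{n\gamma(t)\Delta_n(t)}{h(q_n-t)} .
\end{align*}
Integration by parts gives
\begin{equation}
 \int_{-\infty}^zu_n=\int_{-\infty}^z\Pi_n(t)h(q_n-t)\,dt
 -\int_{-\infty}^z\Pi_{n-1}(t)h(q_{n-1}-t)\,dt+\Pi_{n-1}(z)\Delta_n(z).
 \label{eq:parts}
\end{equation}
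Letting $z\to\infty$ shows that $\int_\R u_n=\alpha-\alpha=0$. At $z=\eta$, the
right side of \eqref{eq:parts} equals
$A_n-A_{n-1}+\pi_n(\eta)\bar H(q_n-\eta)$, where
\[
 A_n=\int_{-\infty}^\eta[\Pi_n(t)-\Pi_n(\eta)]\,h(q_n-t)\,dt .
\]
Since $\Pi_n$ is decreasing, $0\le A_n\le1-\Pi_n(\eta)$ and
$|A_n-\alpha|\le\Pi_n(\eta)$. Thus $A_{n_+}$ and $A_{n_-}-\alpha$ are
negligible. Summing over $n$ and using \eqref{eq:size}, we find that, up to a
negligible term,
\begin{equation}
 P(\pdef\le\alpha)-\alpha=\sum_{n_-<n\le n_+}I_n,\qquad
 I_n=\int_{-\infty}^\eta u_n=-\int_\eta^\infty u_n .
 \label{eq:error}
\end{equation}

\subsection{The sign of the error}

The integral of $|u_n|$ outside $W$ is at most
\[
 \sup_{t\notin W}\pi_n(t)+1-\Pi_{n-1}(\eta-\delta)+\Pi_{n-1}(\eta+\delta),
\]
which is negligible. Hence $\int_Wu_n$ is negligible too. By Stirling's formula,
$\pi_n(t)\ge cT^{-1/2}$ for $|t-t_n|\le T^{-1/2}$, so the weight
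$\pi_n(t)h(q_n-t)$ has integral at least $c/T$ over $W$. The mean of $\rho_n$ on
$W$ under this weight therefore tends to one. On $W$ we also have
$\rho_n=nd_n\gamma\,(1+o(1))$. Consequently $d_n$ is of exact order $1/T$, and
$\rho_n\ge c$ on $W$.

Next,
\[
 (\ln\rho_n)'(t)=\frac{\gamma'(t)}{\gamma(t)}
 +\int_{q_{n-1}}^{q_n}\bigl[(\ln h)'(q_n-t)-(\ln h)'(x-t)\bigr]
 \frac{h(x-t)}{\Delta_n(t)}\,dx .
\]
For $t\in W$, all arguments of $h$ here lie in $[q-2\delta,q+2\delta]$. In case
(a), the first term is at least $c$ and the second is $O(1/T)$. In case (b), the
first term is zero and the second is at least $cd_n$. In both cases
$\rho_n'\ge c/T$ on $W$.

If $\rho_n(\eta)\le1$, then $1-\rho_n(t)\ge c(\eta-t)/T$ on the left half of
$W$, and we use the first expression for $I_n$ in \eqref{eq:error}. Otherwise
$\rho_n(t)-1\ge c(t-\eta)/T$ on the right half, and we use the second. In either
case, up to a negligible term,
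\[
 I_n\ge\frac cT\int_{W'}|t-\eta|\,\pi_n(t)\,dt\ \ge\ 0,
\]
where $W'$ is one of the two halves of $W$. For $n=\lfloor Tg(\eta)\rfloor$ we
have $t_n=\eta+O(1/T)$, and this lower bound is at least $cT^{-5/2}$. The sum in
\eqref{eq:error} has $O(T)$ terms, so
\[
 P(\pdef\le\alpha)-\alpha\ \ge\ cT^{-5/2}-O(Te^{-cT})\ >\ 0
\]
for all large $T$.\qed

\end{document}
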